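# A Sum-of-Squares Proof of the Optimal Structure of Gradient Codes with Heterogeneous Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Song and Choi's theorem on the optimal structure of unbiased gradient codes with heterogeneous stragglers. Their proof uses a Lagrangian and the Karush–Kuhn–Tucker (KKT) conditions. We replace it with one identity, which writes the optimality gap of every feasible code as a sum of squares. Necessity, sufficiency and the optimal value follow together, without calculus or any auxiliary result. We also show that the residual error bound accompanying the theorem can fail for codes with negative coefficients, and we determine exactly when it holds in dimension at least two.

## 1 Introduction

Large models are usually trained on many machines at once. Worker nodes compute gradients on parts of the data, and a master node adds the results. A few slow workers, called *stragglers*, can therefore delay every iteration.

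*Gradient coding*, introduced by Tandon et al. [1], replicates data so that the gradient sum can be recovered without the stragglers. *Approximate gradient coding* [2, 3] needs less replication because it accepts an estimate of that sum. Bitar et al. [4] constructed unbiased estimates and analyzed the resulting convergence when all workers straggle with the same probability.

Yemini et al. [5] considered unequal failure probabilities in federated learning with relaying. They minimize a quadratic variance term over nonnegative unbiased weights by an iterative method. Song and Choi [6] obtained an objective of the same form for gradient coding, with real coefficients and free data placement. Their main result, [6, Theorem 1], describes its minimizers in closed form and is proved through the KKT conditions. Their later work [7] uses this objective, with different weights, in a communication-efficient setting.

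A much older line of work concerns the best linear combination of independent measurements. The optimal weights are inversely proportional to the variances; see Aitken [8] for the general theory and Shahar [9] for proofs of this case. A standard argument, familiar from the Gauss–Markov theorem, completes the square around the optimal weights.

In summary, [5, 6] treat the coding problem by constrained optimization, while a classical algebraic device is available for it. We use that device to prove [6, Theorem 1] and its converse in one displayed line. The device is not ours; the contribution is the shorter proof, together with a corrected account of what the theorem implies for the residual error. No cited result is used in our proofs.

## 2 Preliminaries

### 2.1 Distributed Learning with Gradient Coding

We use the model of [6]. There are $k$ workers and $n$ data partitions. At a fixed iteration, partition $j$ has gradient $g_j\in\mathbb R^l$, and the master wants $g=\sum_j g_j$. Throughout, $i$ ranges over $[1:k]$, and $j,m$ range over $[1:n]$.

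Worker $i$ sends $\sum_j a_{i,j}g_j$ unless it straggles, which happens with probability $p_i\in(0,1)$, independently of the other workers. Let $\mathbb I_i$ indicate that its message arrives. With fixed decoding coefficients $w_i$, and with $\alpha_i^j=(1-p_i)w_ia_{i,j}$, the master's estimate is

$$
\hat g=\sum_i \mathbb I_i\,w_i\sum_j a_{i,j}g_j=\sum_i\frac{\mathbb I_i}{1-p_i}\sum_j\alpha_i^j g_j. \tag{1}
$$

We identify a code with the real $k\times n$ matrix $\boldsymbol\alpha=(\alpha_i^j)$. The estimate is unbiased for all gradients exactly when every column of $\boldsymbol\alpha$ sums to $1$. We call such a code *feasible*. Its *computation load* $d$ is its number of nonzero entries divided by $n$.

Put $\delta_i=p_i/(1-p_i)$ and write $r_i=\sum_j\alpha_i^j$ for the row sums. The design problem of [6], under its original label, is

$$
(\mathbf{P3})\qquad \underset{\boldsymbol\alpha\in\mathbb R^{k\times n}}{\text{minimize}}\quad F(\boldsymbol\alpha)=\sum_i\delta_i r_i^2\qquad\text{subject to}\quad \sum_i\alpha_i^j=1\ \ \forall j.
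$$

### 2.2 Motivations

The entries of a feasible code add up to $n$, and $F$ depends only on how this total is divided among the rows. Inverse-variance weighting suggests the shares

$$
Y_i=\frac{n}{\delta_i S},\qquad\text{where}\quad S=\sum_i\delta_i^{-1}.
$$

It is then natural to compute the weighted squared distance from the row sums to these shares. That computation turns out to be the whole proof.

## 3 Optimally Structured Gradient Coding

### 3.1 Optimal Structure of Gradient Coding

**Theorem 1.** *The minimum of* (**P3**) *is $n^2/S$. A real matrix $\boldsymbol\alpha$ is a minimizer if and only if*

$$
\sum_j\alpha_i^j=Y_i\ \ \forall i\qquad\text{and}\qquad\sum_i\alpha_i^j=1\ \ \forall j. \tag{2}
$$

Appendix B.1 contains the proof, which checks that $F(\boldsymbol\alpha)-n^2/S=\sum_i\delta_i(r_i-Y_i)^2$ for every feasible code. Conditions (2) are those of [6, Theorem 1], with no restriction on $n$, $k$ or the signs of the entries. As in [6], a code satisfying them is called *optimally structured*.

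The rest of the paper concerns consequences of Theorem 1 and is not needed for its proof.

### 3.2 Residual Error of Optimally Structured Codes

Problem (**P3**) is meant to control the residual error when the gradients are bounded. Fix $C>0$ and define the worst-case error

$$
R(\boldsymbol\alpha)=\max\Big\{\mathbb E\|g-\hat g\|_2^2\ :\ \|g_j\|_2^2\le C\ \ \forall j\Big\}.
$$

Lemma 1 of [6] asserts that $R\le CF$ for feasible codes. In general, the inequality goes the other way.

**Lemma 1.** *Every feasible code satisfies*

$$
\mathbb E\|g-\hat g\|_2^2=\sum_i\delta_i\Big\|\sum_j\alpha_i^jg_j\Big\|_2^2. \tag{3}
$$

*Moreover, $R(\boldsymbol\alpha)\ge CF(\boldsymbol\alpha)$, with equality if all entries of $\boldsymbol\alpha$ are nonnegative.*

See Appendix B.2 for the proof. To treat arbitrary signs, define the $n\times n$ matrix

$$
M=\boldsymbol\alpha^\top\operatorname{diag}(\delta_1,\dots,\delta_k)\,\boldsymbol\alpha .
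$$

**Theorem 2.** *Every feasible code satisfies $R(\boldsymbol\alpha)\ge n^2C/S$. Furthermore:*

1. *Equality implies that the code is optimally structured.*
2. *Equality holds for every nonnegative optimally structured code.*
3. *If $l\ge2$, equality holds if and only if every eigenvalue of $M$ is at most $n/S$.*

See Appendix B.3 for the proof. For a code attaining equality, unbiasedness also gives

$$
\mathbb E\|\hat g\|_2^2=\|g\|_2^2+\mathbb E\|g-\hat g\|_2^2\le n^2C\Big(1+\frac1S\Big). \tag{4}
$$

Both bounds of [6, Lemma 2] therefore hold for these codes. Unbiasedness and (4) are the only properties of the code used in the convergence analysis of [6].

### 3.3 Code Construction and Computation Load

A sparse nonnegative solution of (2) comes from the classical north-west corner rule for transportation problems [10, Section 3.4.2]. Put $t_0=0$ and $t_i=Y_1+\dots+Y_i$, so that $t_k=n$. Define

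$$
\alpha_i^j=\text{length of }\ [t_{i-1},t_i]\cap[j-1,j]. \tag{5}
$$

Both families of intervals tile $[0,n]$, so row $i$ sums to $Y_i$ and each column sums to $1$. Together they have at most $n+k-2$ interior endpoints. These cut $[0,n]$ into at most $n+k-1$ pieces, one for each nonzero entry.

Thus (5) minimizes the worst-case error, by Theorem 2, and has load $d\le1+(k-1)/n$, the load of the two schemes in [6]. It resembles their Scheme II, except that the $Y_i$ determine the batch sizes.

## 4 Examples

Let all $p_i=1/2$, so that $\delta_i=1$ and $S=k$. Let $u$ be a vector with $\|u\|_2^2=C$.

**Two optimally structured codes.** For $n=4$ and $k=3$, the Scheme I example of [6, Section 3.2] and the code (5) are, respectively,

$$
\begin{pmatrix}-2/3&1&1&0\\ 1/3&0&0&1\\ 4/3&0&0&0\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&1/3&0&0\\ 0&2/3&2/3&0\\ 0&0&1/3&1\end{pmatrix}.
$$

Both have $F=16/3$ and $d=3/2$. The second has worst-case error $16C/3$. For the first, substituting the gradients $(-u,u,u,-u)$ in (3) gives

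$$
C\Big[\big(\tfrac83\big)^2+\big(\tfrac43\big)^2+\big(\tfrac43\big)^2\Big]=\frac{32C}{3}.
$$

This is twice the residual error bound in [6, Lemmas 1 and 2]. Step (a) in the proof of the first of those lemmas replaces $\langle g_j,g_m\rangle$ by $C$, although its coefficient $M_{jm}$ can be negative. Here $M_{12}=-2/3$.

**Unbounded error.** For $n=k=2$, the code

$$
\begin{pmatrix}1+s&-s\\-s&1+s\end{pmatrix}
$$

is optimally structured for every real $s$. On the gradients $(u,-u)$, its error is $2(1+2s)^2C$. Hence (2) alone gives no upper bound on the residual error.

## 5 Conclusions

We proved the optimal structure theorem of [6], with its converse, by expanding one sum of squares. The structure is also necessary for minimizing the worst-case residual error. It is sufficient for that purpose when the coefficients are nonnegative, which can be arranged within the computation load of Schemes I and II.

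## References

[1] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *Proc. ICML*, 2017, pp. 3368–3376.

[2] N. Raviv, I. Tamo, R. Tandon, and A. G. Dimakis, "Gradient coding from cyclic MDS codes and expander graphs," in *Proc. ICML*, 2018.

[3] Z. Charles, D. Papailiopoulos, and J. Ellenberg, "Approximate gradient coding via sparse random graphs," arXiv:1711.06771, 2017.

[4] R. Bitar, M. Wootters, and S. El Rouayheb, "Stochastic gradient coding for straggler mitigation in distributed learning," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, no. 1, pp. 277–291, 2020.

[5] M. Yemini, R. Saha, E. Ozfatura, D. Gündüz, and A. J. Goldsmith, "Semi-decentralized federated learning with collaborative relaying," arXiv:2205.10998, 2022.

[6] H. Song and W. Choi, "Approximate gradient coding for distributed learning with heterogeneous stragglers," in *Proc. NeurIPS*, 2025; arXiv:2510.22539.

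[7] H. Song and W. Choi, "Communication-efficient approximate gradient coding for distributed learning in heterogeneous systems," arXiv:2605.15890, 2026.

[8] A. C. Aitken, "On least squares and linear combination of observations," *Proc. Roy. Soc. Edinburgh*, vol. 55, pp. 42–48, 1935.

[9] D. J. Shahar, "Minimizing the variance of a weighted average," *Open J. Statist.*, vol. 7, 2017, doi:10.4236/ojs.2017.72017.

[10] G. Peyré and M. Cuturi, "Computational optimal transport," arXiv:1803.00567, 2018.

## Appendix A: Discussions

### A.1 Comparison with Other Proofs

The proof in [6] introduces $n$ multipliers, differentiates in $kn$ variables and invokes the KKT conditions. It then eliminates the multipliers and solves for a normalizing constant. Passing from stationarity to global optimality relies on convexity.

One could instead apply the Cauchy–Schwarz inequality to the row sums, obtaining $n^2\le S\,F(\boldsymbol\alpha)$. Theorem 1 describes the minimizers, so this route also needs the equality case of the inequality, the normalizing constant and a matrix attaining equality.

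The proof in Appendix B.1 needs only one expansion and that matrix. The expansion is the identity underlying this instance of Cauchy–Schwarz. Used directly, it gives the bound, the equality case and the exact gap in a single step.

### A.2 Extensions

**Other weights.** The proof of Theorem 1 uses only $\delta_i>0$. It therefore covers any positive weights, including the modified ones of [7].

**Mini-batch SGD.** For mini-batches with variance bound $\sigma^2>0$, [6] appeals to the KKT conditions again to minimize

$$
CF(\boldsymbol\alpha)+\sigma^2\sum_j\sum_i\delta_i(\alpha_i^j)^2
$$

over feasible codes. Theorem 1 for a single column shows that each inner sum is uniquely minimized by $\alpha_i^j=1/(\delta_iS)$. This matrix satisfies (2), so it also minimizes $F$. It is therefore the unique solution.

### A.3 Limitations

The original proof is already short, so the saving lies mainly in the tools required. Our comparison does not cover the proof of the weighted variant in [7], which we have not examined. Theorem 2 assumes independent stragglers and fixed decoding coefficients. For $l=1$, we prove only that its eigenvalue condition is sufficient.

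## Appendix B: Proofs

### B.1 Proof of Theorem 1

For a feasible code, $\sum_i r_i=n=\sum_iY_i$. Since $\delta_iY_i=n/S$ for every $i$,

$$
\sum_i\delta_i(r_i-Y_i)^2=F(\boldsymbol\alpha)-\frac nS\sum_i(2r_i-Y_i)=F(\boldsymbol\alpha)-\frac{n^2}{S}.
$$

The left side is nonnegative and vanishes exactly when $r_i=Y_i$ for all $i$, as it does for the feasible code $\alpha_i^j=Y_i/n$. $\qquad\blacksquare$

### B.2 Proof of Lemma 1

Put $h_i=\sum_j\alpha_i^jg_j$ and $\xi_i=\mathbb I_i/(1-p_i)-1$. Feasibility gives $\sum_ih_i=g$, so (1) yields $\hat g-g=\sum_i\xi_ih_i$. The $\xi_i$ are independent, with mean $0$ and variance $\delta_i$. This proves (3).

Taking all $g_j$ equal to one vector of squared norm $C$ gives $R\ge CF$. If the entries are nonnegative, the triangle inequality gives $\|h_i\|_2\le\sqrt C\,r_i$ for all admissible gradients, so $R\le CF$. $\qquad\blacksquare$

### B.3 Proof of Theorem 2

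Lemma 1 and Theorem 1 give

$$
R(\boldsymbol\alpha)\ge CF(\boldsymbol\alpha)\ge n^2C/S.
$$

The first inequality is tight for nonnegative codes, and the second is tight exactly under (2). This proves the lower bound and items 1 and 2.

For item 3, rewrite (3) as

$$
\mathbb E\|g-\hat g\|_2^2=\sum_{j,m}M_{jm}\langle g_j,g_m\rangle. \tag{6}
$$

Suppose every eigenvalue of the symmetric matrix $M$ is at most $n/S$. Applying this to each of the $l$ coordinates bounds (6) by $(n/S)\sum_j\|g_j\|_2^2\le n^2C/S$. Hence equality holds.

Conversely, suppose $R(\boldsymbol\alpha)=n^2C/S$ and $l\ge2$. By item 1,

$$
\sum_mM_{jm}=\sum_i\alpha_i^j\,\delta_iY_i=\frac nS\qquad\forall j. \tag{7}
$$

Fix $x\in\mathbb R^n$ and take $g_j=\sqrt C\,(\cos\varepsilon x_j,\ \sin\varepsilon x_j,\ 0,\dots,0)$. As $\varepsilon\to0$, equations (6) and (7) give

$$
\begin{aligned}
\frac{n^2}{S}&\ge\sum_{j,m}M_{jm}\cos\big(\varepsilon(x_j-x_m)\big)\\
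&=\frac{n^2}{S}-\frac{\varepsilon^2}{2}\sum_{j,m}M_{jm}(x_j-x_m)^2+O(\varepsilon^4)\\
&=\frac{n^2}{S}+\varepsilon^2\Big(x^\top Mx-\frac nS\|x\|_2^2\Big)+O(\varepsilon^4).
\end{aligned}
$$

Therefore $x^\top Mx\le(n/S)\|x\|_2^2$ for every $x$, which is the eigenvalue condition. $\qquad\blacksquare$
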